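# A Tight Approximation Curve for Independent Edge Blocking in Attack Graphs under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In the edge blocking game for Active Directory, a defender with budget $b$ blocks edges of an attack graph, and an attacker takes the most reliable path to the Domain Admin. Guo, Ward, Neumann, Neumann and Nguyen model mixed defenses by independent blocking probabilities. They propose an iterative LP heuristic for the resulting nonconvex problem. We ask how good this heuristic is, and whether an efficient algorithm can do better.

If the best defense holds the attacker to success rate $v$, we show that the heuristic achieves $\exp(v-1)$, up to numerical precision. Under the Unique Games Conjecture, improving this guarantee by any constant is NP-hard, for every fixed $v\in(0,1)$. This holds even on acyclic graphs with constant path length and a single failure rate.

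The barrier is specific to independent blocking. Let $v$ now be the optimum over all distributions on sets of at most $b$ edges. We compute in polynomial time such a distribution with success rate at most $1/(1+\ln(1/v))$, again up to numerical precision. Under the same conjecture, for small fixed $v$, it is NP-hard to get below $c/\ln^2(1/v)$, where $c>0$ is an absolute constant.

## 1 Introduction

An Active Directory (AD) environment can be viewed as a directed graph. Nodes are accounts, computers and groups, and an edge is a way of turning control of one node into control of another. An intruder starts at an entry node and tries to reach the Domain Admin (DA). Each step may fail, and the defender can afford to block only $b$ edges.

Guo et al. [1] study this setting as a Stackelberg game. Their mixed strategies give each edge a blocking probability $B(e)$, and a path survives with probability $\prod_e(1-B(e))$. Taking logarithms makes every constraint linear except the budget constraint. Their heuristic IterLP replaces that constraint by a linear one and tunes its right-hand side by binary search. It is nearly optimal on their synthetic graphs, but no guarantee is given.

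The linearization discards a real advantage of the defender: each additional unit of blocking probability on an edge is worth more than the previous one. *Can an efficient algorithm use this advantage to obtain a better worst-case guarantee?*

Assuming the Unique Games Conjecture (UGC) and P $\ne$ NP, it cannot. We first show that IterLP achieves success rate $\exp(v-1)+\varepsilon$ when the optimum is $v$. Our main result is that, under the UGC, reaching $\exp(v-1)-\varepsilon$ is NP-hard for every fixed $v\in(0,1)$ and $\varepsilon>0$. The heuristic is then optimal along the whole curve. In particular, $1-1/\mathrm e$ is the approximation threshold for the probability that the attack fails.

A proof of the UGC appeared in a September 2026 preprint [15]. We keep the conjecture as an explicit hypothesis. Granting that proof, all our lower bounds are plain NP-hardness results.

We then turn to the informal description of a mixed strategy in [1], as a distribution over sets of $b$ edges. Such a distribution can correlate the edges, and this changes the answer. We give a polynomial-time correlated defense with guarantee $1/(1+\ln(1/v))+\varepsilon$. This curve lies below $\exp(v-1)$ throughout $(0,1)$ and tends to zero with $v$. Under the UGC, the best efficient guarantee is $(\ln(1/v))^{-\Theta(1)}$ as $v\to0$. We place the exponent between 1 and 2 but do not determine it.

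Our hard instances have paths of constant length, with the constant depending on $v$ and $\varepsilon$. They are not tree-like, so they do not conflict with the experiments in [1].

## 2 Related Research

Guo et al. [1] proved that exact mixed strategy blocking is NP-hard for constant path length. Guo et al. [2] and Goel et al. [3] studied pure strategies in other AD models. Holzmann and Smith [7] studied a different model of randomized shortest path interdiction, whose objective is expected path cost. Jain et al. [8] gave a double oracle algorithm for correlated checkpoint placement. We know of no earlier approximation threshold for the mixed strategies of [1].

Fulkerson and Harding [4] solved shortest path interdiction with linear costs using minimum cost flows. The LP inside IterLP is essentially theirs. Our analysis of it uses the inequality $1-x\le\exp(-x)$ in the way familiar from randomized rounding and correlation gaps [11].

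The closest hardness result is due to Lee [5]. Under the UGC, he ruled out all constant bicriteria approximations for *pure* shortest path interdiction. We use his framework of layered dictatorship tests with short and long edges, which builds on Svensson [6]. His theorems assert that a short path survives every moderate deletion. Mixed strategies require more, because the defender can spread the budget thinly over the survivors. We construct a test in which the *number* of disjoint surviving paths nearly equals the size of the planted cut.

Dahan, Amin and Jaillet [9] and Matuschke [10] turn edge marginals into random sets that meet each path with a prescribed probability, for affine requirements and several generalizations. Our correlated defense uses a related, classical device: cutting at a random distance from the source. The extra work lies in respecting the budget in every realization.

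## 3 Formal Model Description

An instance consists of a directed graph $G=(V,E)$, rational failure rates $f(e)\in[0,1)$, blockable edges $E_b\subseteq E$, a target DA and an integer budget $b\ge1$. Parallel edges are allowed. We assume a single entry node $s$, since several entry nodes can be joined to a new source by unblockable edges that never fail. An *attack path* is a path from $s$ to DA.

Put $\ell(e)=-\ln(1-f(e))$. For a nonnegative vector $y$ on the edges, write $y(P)=\sum_{e\in P}y(e)$ and $|y|=\sum_e y(e)$. Vectors on $E_b$ are extended by zero.

An **independent strategy** is a vector $B\in[0,1]^{E_b}$ with $|B|\le b$. Its success rate is
$$\mathrm{SR}(B)=\max_P\ \exp(-\ell(P))\prod_{e\in P}(1-B(e)).$$
This is the formal model of [1].

A **correlated strategy** is a random set $S\subseteq E_b$ that always has at most $b$ edges. Its success rate is
$$\max_P\ \exp(-\ell(P))\Pr[S\cap P=\emptyset].$$

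We denote the two minimum success rates by $\mathrm{OPT}_{\rm ind}$ and $\mathrm{OPT}_{\rm cor}$. Dependent rounding [12] gives $\mathrm{OPT}_{\rm cor}\le\mathrm{OPT}_{\rm ind}$.

An instance is **uniform** if its graph is simple and acyclic, every edge is blockable, and all failure rates are equal.

Our algorithms first round each $\ell(e)$ down to a multiple of $\delta/|V|$, for a small $\delta>0$. This changes all success rates by a factor of at most $\exp(\delta)$. Such numerical errors are absorbed in the $\varepsilon$ of the theorems.

We will use one classical fact.

**Lemma 1** (cf. [4]). *Let $\Lambda\ge0$, and suppose that every attack path without blockable edges has $\ell(P)\ge\Lambda$. Then*
$$\min\bigl\{|y| : y\in\mathbb R_{\ge0}^{E_b},\ \ell(P)+y(P)\ge\Lambda\text{ for all }P\bigr\}=\max\sum_i\bigl(\Lambda-\ell(P_i)\bigr),$$
*where the maximum is over families of attack paths no two of which share a blockable edge. An optimal $y$ can be found in polynomial time. If $\ell$ and $\Lambda$ are integral, it can be taken integral.*

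This is minimum cost circulation duality. Blockable edges have capacity one, other edges are uncapacitated, and a return edge from DA to $s$ has cost $-\Lambda$.

## 4 Approximation Guarantee for the Iterative LP Heuristic

For a guess $b'$, IterLP solves the linear program
$$\max\ \min_P\bigl(\ell(P)+y(P)\bigr)\qquad\text{subject to}\quad y\in[0,\ln100]^{E_b},\quad |y|\le b'.$$
It sets $B(e)=1-\exp(-y(e))$ and accepts the guess if $|B|\le b$. It runs a binary search on $[0,|E_b|\ln100]$ and returns the last accepted solution.

The version in [1] uses only the last blockable edge of each non-splitting path. This restriction changes neither optimum, so our analysis covers it.

**Theorem 1.** *Let $v$ be either $\mathrm{OPT}_{\rm ind}$ or $\mathrm{OPT}_{\rm cor}$. For any $\varepsilon>0$, IterLP with sufficient precision returns an independent strategy with*
$$\mathrm{SR}(B)\le\exp(v-1)+\varepsilon,$$
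*in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Let $x(e)$ be the probability that an optimal strategy blocks $e$. Then $x\le1$ and $|x|\le\min(b,|E_b|)$.

Fix an attack path $P$ and put $w=\exp(-\ell(P))$. If $w\le v$, then $w\exp(-x(P))\le v\le\exp(v-1)$. If $w>v$, the union bound gives $x(P)\ge1-v/w$, so
$$w\exp(-x(P))\le w\exp(v/w-1)\le\exp(v-1).$$
The last step holds because $w\exp(v/w)$ is increasing for $w>v$.

Since $1-\exp(-y)\le y$, every guess $b'\le b$ is accepted. A search to precision $\delta$ therefore ends with $b'\ge|x|-\delta$. Decreasing $x$ by at most $\delta$ in total makes it feasible for that guess. The returned strategy thus has success rate at most $\exp(v-1+\delta)$. ∎

## 5 Hardness of Independent Mixed Strategy Blocking

**Theorem 2.** *Assume the UGC. For all fixed $v\in(0,1)$ and $\varepsilon\in(0,\exp(v-1)-v)$, it is NP-hard to distinguish*
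$$\mathrm{OPT}_{\rm ind}\le v\qquad\text{from}\qquad\mathrm{OPT}_{\rm ind}\ge\exp(v-1)-\varepsilon.$$
*This holds on uniform instances whose maximum path length is a constant depending on $v$ and $\varepsilon$.*

We derive this from a statement about unweighted graphs.

**Theorem 3.** *Assume the UGC. For every integer $C\ge2$ there is an integer $h$ such that, given a simple acyclic graph with nodes $s$ and DA and an integer $N\ge C$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *some set of at most $(1+1/C)N$ edges meets every attack path with fewer than $Ch$ edges.*
- ***No:*** *after any set of at most $CN$ edges is deleted, there remain at least $(1-1/C)N$ edge-disjoint attack paths, each with at most $h$ edges.*

*The maximum path length of the graph is bounded in terms of $C$.*

The proof is in the appendix. The idea is as follows.

The graph has many layers. Consecutive layers are joined by $N$ short connections, called *gates*, and by longer ones, called *ramps*. In the Yes case every node has a hidden level between $0$ and $m$. Almost all nodes have level $0$ or $m$, and the share at level $m$ grows slowly from layer to layer. A typical route along gates jumps from $0$ to $m$ exactly once, so cutting all jumps costs about $N$ edges. A ramp gains only one level, so the attacker then needs $m$ ramps.

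The few nodes at intermediate levels allow ramps to move between the same distributions as gates. In the No case there are no consistent levels, and almost every deleted gate delays the attacker by at most one ramp.

*Proof of Theorem 2.* Take a small $\delta>0$ with $1/\delta$ an integer and $\exp(-1/\delta)\le v$. Apply Theorem 3 with $C=1/\delta^2$. Make every edge blockable, with failure rate $\delta/h$, and set
$$b=\lceil(1-v)(1+\delta)N\rceil\le(1-v+2\delta)N.$$

In the Yes case, block each edge of the promised set with probability $1-v$. This costs at most $(1-v)(1+\delta)N$. A path that meets the set succeeds with probability at most $v$. Any other path succeeds with probability at most $(1-\delta/h)^{Ch}\le\exp(-1/\delta)\le v$.

In the No case, consider any $B$ with $|B|\le N/\delta$. At most $CN$ edges have $B(e)>\delta$. There are at least $(1-\delta)N$ edge-disjoint paths that avoid these edges and have at most $h$ edges each. One of them satisfies $B(P)\le|B|/((1-\delta)N)$.

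We have $(1-\delta/h)^h\ge1-\delta$, and $1-x\ge\exp(-x/(1-\delta))$ for $0\le x\le\delta$. Hence
$$\mathrm{SR}(B)\ge(1-\delta)\exp\Bigl(-\frac{|B|}{(1-\delta)^2N}\Bigr).\tag{1}$$
For $|B|\le b$ and sufficiently small $\delta$, this is at least $\exp(v-1)-\varepsilon$. ∎

The curve also determines the usual approximation measures.

**Corollary 1.** *For independent strategies, the following are achievable in polynomial time, up to arbitrarily small numerical error. Under the UGC, improving any of them by a constant is NP-hard.*

1. *Additive error $1/\mathrm e$ in the success rate.*
2. *Ratio $1-1/\mathrm e$ for maximizing $1-\mathrm{SR}(B)$.*
3. *Ratio $\ln(1/v)/(1-v)$ for minimizing $|B|$ subject to $\mathrm{SR}(B)\le v$, for any fixed $v\in(0,1)$.*

*Proof.* We have $\exp(v-1)-v\le1/\mathrm e$ and $1-\exp(v-1)\ge(1-1/\mathrm e)(1-v)$. Both become tight as $v\to0$. Theorems 1 and 2 give the first two items.

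For the third, put $\Lambda=\ln(1/v)$. If $\mathrm{SR}(B)\le v$, then $y(e)=\min\{\Lambda,-\ln(1-B(e))\}$ is feasible in Lemma 1. By convexity, $y(e)\le B(e)\Lambda/(1-v)$. Conversely, any feasible $y$ gives a strategy $1-\exp(-y)$ with cost at most $|y|$ and success rate at most $v$. Solving the LP therefore attains the stated ratio. For hardness, compare the Yes cost $(1-v)(1+\delta)N$ with (1), and let $\delta\to0$. ∎

## 6 Correlated Mixed Strategy Blocking

The same kind of LP solution can be used to choose a random cut. Fix a guess $\Lambda>0$. Reject it if the LP of Lemma 1 is infeasible. Otherwise let $y$ be optimal, and let $d(e)$ be the $(\ell+y)$-distance from $s$ to the tail of $e$. For $\theta\in[0,\Lambda)$ define
$$S_\theta=\{e: d(e)\le\theta<d(e)+y(e)\},\qquad n(\theta)=\max\{1,|S_\theta|/b\},$$
and put $T=\int_0^\Lambda n(\theta)\,d\theta$. Accept the guess if $T\le\Lambda+1$.

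The defense draws $\theta$ with density $n(\theta)/T$. If $|S_\theta|\le b$, it blocks all of $S_\theta$. Otherwise it orders $S_\theta$ cyclically and blocks $b$ consecutive edges from a uniformly random starting point. This distribution has $O(|E|^2)$ sets in its support.

**Theorem 4.** *Let $v=\mathrm{OPT}_{\rm cor}$. In time polynomial in the input size and $\log(1/\varepsilon)$, one can compute a correlated strategy with success rate at most*
$$\frac1{1+\ln(1/v)}+\varepsilon,$$
*where the fraction is read as $0$ if $v=0$.*

*Proof.* **An accepted guess gives success rate at most $1/(1+\Lambda)$.** Fix an attack path $P$. For $\theta\in[0,\Lambda)$, let $e$ be the first edge of $P$ whose head is at distance more than $\theta$ from $s$. Then $d(e)\le\theta<d(e)+y(e)+\ell(e)$. So $S_\theta$ meets $P$ for all $\theta$ outside a set of measure at most $\ell(P)$.

Given $\theta$, each edge of $S_\theta$ is blocked with probability $1/n(\theta)$. Hence $P$ is blocked with probability at least $(\Lambda-\ell(P))/(\Lambda+1)$. Its success rate is at most
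$$\exp(-\ell(P))\,\frac{1+\ell(P)}{1+\Lambda}\le\frac1{1+\Lambda}.$$

**Every guess $\Lambda\le\ln(1/v)$ is accepted.** A path without blockable edges has $\exp(-\ell(P))\le v$, so the LP is feasible. Let $P_1,P_2,\dots$ be an optimal family in Lemma 1. Equality in that lemma forces $y$ to vanish outside these paths, and
$$z_i:=y(P_i)=\Lambda-\ell(P_i).$$
Order the paths so that $z_1\ge z_2\ge\cdots$.

An optimal correlated strategy misses $P_i$ with probability at most $v\exp(\ell(P_i))\le\exp(-z_i)$. Each of its realizations meets at most $b$ of the paths. Therefore $\sum_i(1-\exp(-z_i))\le b$. If there are more than $b$ paths, the inequality $z\exp(-z)\le1-\exp(-z)$ gives
$$\exp(-z_b)\sum_{i>b}z_i\le\sum_{i>b}\bigl(1-\exp(-z_i)\bigr)\le\sum_{i\le b}\exp(-z_i)\le b\exp(-z_b).$$
So in all cases $\sum_{i>b}z_i\le b$.

Each $P_i$ is a shortest path for $\ell+y$, so $S_\theta$ contains at most one of its edges. Thus $\max\{0,|S_\theta|-b\}$ is at most the number of edges of $S_\theta$ on paths $P_i$ with $i>b$. Integrating gives $T\le\Lambda+\frac1b\sum_{i>b}z_i\le\Lambda+1$.

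A binary search on $[0,1/\varepsilon]$ to precision $\delta$ now finds an accepted guess $\Lambda\ge\min\{1/\varepsilon,\ln(1/v)\}-\delta$. Here $\Lambda=0$ counts as accepted and blocks nothing. The theorem follows. ∎

For $L>0$ we have $\ln(1+L)>1-\exp(-L)$, by comparing derivatives. Hence $1/(1+\ln(1/v))<\exp(v-1)$ for every $v\in(0,1)$. The slow decay as $v\to0$ cannot be avoided.

**Theorem 5.** *Assume the UGC. There is an absolute constant $c>0$ such that, for every sufficiently small fixed $v>0$, it is NP-hard to distinguish the following cases:*

- *some pure strategy has success rate at most $v$;*
- *$\mathrm{OPT}_{\rm cor}\ge c/\ln^2(1/v)$.*

*This holds on uniform instances whose maximum path length is a constant depending on $v$.*

The proof is in the appendix. These instances have polynomially many attack paths, so an explicitly listed strategy can be evaluated efficiently. The hardness therefore also applies to finding such a strategy.

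## 7 Examples

Two series-parallel examples show that Theorem 1 is sharp without any complexity assumption.

**The price of independence.** Put $K$ stages in series. Each stage has $n>b$ parallel blockable edges with $\ell=0$, and one parallel unblockable bypass with $\ell=\lambda:=K^{-1/2}$. Let $v=1-b/n$.

There are $n$ disjoint paths that never fail, so $\mathrm{OPT}_{\rm cor}\ge v$. Suppose the defender blocks $b$ random edges in one random stage. A path with $j$ bypasses then succeeds with probability at most $\exp(-j\lambda)(v+j/K)\le v+K^{-1/2}$.

If an independent strategy spends $b_i$ on stage $i$, the attacker can pass that stage with probability at least
$$\max\{\mathrm e^{-\lambda},\,1-b_i/n\}\ge\exp(-\mathrm e^{\lambda}b_i/n).$$
Hence $\mathrm{OPT}_{\rm ind}\ge\exp(-\mathrm e^\lambda(1-v))$. Letting $K\to\infty$ shows that the bound $\mathrm{OPT}_{\rm ind}\le\exp(\mathrm{OPT}_{\rm cor}-1)$ from Theorem 1 is tight.

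**A bad instance for IterLP.** Append a final stage with $n+1$ blockable edges that never fail, and no bypass. Now $\mathrm{OPT}_{\rm ind}\le1-b/(n+1)$.

The LP pays $n$ per unit of distance in the first $K$ stages and $n+1$ in the last. It therefore gains distance in the last stage only after setting $y\ge\lambda$ on all earlier blockable edges. For large $K$ such a solution is rejected, since $nK(1-\mathrm e^{-\lambda})>b$. So IterLP has success rate at least $\exp(-\mathrm e^\lambda b/n)$. This matches Theorem 1 as $n,K\to\infty$ with $b/n$ fixed.

**Interpretation of Results.** The table evaluates the two guarantees. Under the UGC, the first cannot be improved efficiently unless P = NP.

| optimum $v$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| independent, $\exp(v-1)$ | 0.607 | 0.407 | 0.372 | 0.368 |
| correlated, $1/(1+\ln(1/v))$ | 0.591 | 0.303 | 0.178 | 0.126 |

## Appendix

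### A.1 Unique games background

A *unique game* is a bipartite multigraph with sides $U$ and $U'$. Each edge $c=(u,w)$, called a *constraint*, carries a permutation $\pi_c$ of $[R]$. A labeling satisfies $c$ if $\pi_c$ maps the label of $w$ to the label of $u$. The *value* is the largest fraction of constraints satisfied by one labeling.

The UGC [13] states that for every small $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. We may assume that all vertices of $U$ have the same degree $d_U$ [14], and that no vertex is isolated.

Let $\omega$ be a distribution on $\Omega\times\Omega$, with $\Omega$ finite. Its *correlation* is the maximum of $\mathbb E_{(a,a')\sim\omega}[\varphi(a)\psi(a')]$ over functions with mean zero and variance one. If the support of $\omega$ is a connected bipartite graph, the correlation is less than one, because equality would force $\varphi(a)=\psi(a')$ on the support.

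For standard Gaussians $X,Y$ with correlation $\rho\in(0,1)$ and distribution function $\Phi$, let
$$\Gamma_\rho(p,p')=\Pr[X\le\Phi^{-1}(p),\ Y\ge\Phi^{-1}(1-p')].$$
This function is nondecreasing and 1-Lipschitz in each argument, and it is positive when $p,p'>0$.

We write $\mathrm{Inf}_i^{\le k}$ for the degree-$k$ influence of coordinate $i$, defined by the Efron–Stein decomposition. It is convex as a functional. For a $[0,1]$-valued function, these influences are at most $1$ each and sum to at most $k$.

**Mossel's theorem** ([16]; see [5, Theorem 2.1] for this form). *Let $\omega$ have correlation at most $\rho<1$, and let $\xi>0$. There are $\tau>0$ and $k$, independent of $R$, with the following property. If $\varphi,\psi:\Omega^R\to[0,1]$ satisfy $\min\{\mathrm{Inf}_i^{\le k}\varphi,\mathrm{Inf}_i^{\le k}\psi\}\le\tau$ for every $i$, then*
$$\mathbb E_{(x,x')\sim\omega^R}[\varphi(x)\psi(x')]\ge\Gamma_\rho(\mathbb E\varphi,\mathbb E\psi)-\xi.\tag{2}$$

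For a constraint $c=(u,w)$ and $x\in\Omega^R$, write $\langle c,x\rangle=(w,x\circ\pi_c)$, where $(x\circ\pi_c)_j=x_{\pi_c(j)}$. For a function $\varphi$ on $U'\times\Omega^R$, let $\varphi_u(x)$ be the average of $\varphi(\langle c,x\rangle)$ over the constraints $c$ at $u$. The next lemma is the standard decoding argument of [17].

**Lemma 2.** *For $\omega,\rho,\xi$ as above there is an $\eta>0$, independent of $R$, with the following property. If the game has value at most $\eta$, then for any $\varphi,\psi:U'\times\Omega^R\to[0,1]$, the pair $\varphi_u,\psi_u$ satisfies (2) for all but a $\xi$ fraction of $u\in U$.*

*Proof.* If $u$ violates (2), give it a label $i$ with $\mathrm{Inf}_i^{\le k}\varphi_u>\tau$. For each $w\in U'$, list the coordinates whose influence on $\varphi(w,\cdot)$ is at least $\tau/2$. There are at most $2k/\tau$ of them. Label $w$ uniformly from its list, and assign any remaining labels arbitrarily.

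By convexity, at least a $\tau/2$ fraction of the constraints $c=(u,w)$ at a violating $u$ have $\pi_c^{-1}(i)$ in the list of $w$. So in expectation at least a $\tau^2/(4k)$ fraction of the constraints at $u$ are satisfied. Take $\eta=\xi\tau^2/(4k)$. ∎

### A.2 The attack graph used in both reductions

The construction has positive integer parameters $m\ge2$, $K$, $W$ and $M$. They are fixed before $\eta$ and $R$. Put
$$q=K+2m+2,\qquad D=2(K+2),\qquad\alpha=5Wm/q.$$

**Levels.** Let $\Omega=\{0,\dots,m\}$. For $0\le t\le K$ define a distribution $\mu_t$ on $\Omega$ by
$$\mu_t(0)=\frac{K-t+2}q,\qquad\mu_t(m)=\frac{t+2}q,\qquad\mu_t(j)=\frac2q\quad(0<j<m).$$

For $1\le t\le K$ we define two couplings of $\mu_{t-1}$ and $\mu_t$.

- The **gate coupling** $\gamma_t$ has mass $1/q$ on $(0,m)$. It has mass $1/q^2$ on each of $(0,j)$ and $(j,0)$, for $0<j<m$.
- The **ramp coupling** $\nu_t$ has mass $1/q$ on $(j,j+1)$, for $0\le j<m$.

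In both cases the remaining mass is placed on the diagonal so that the first marginal is $\mu_{t-1}$. All diagonal masses are then positive, and the second marginal is $\mu_t$. The support of $\nu_t$ is connected, so its correlation is less than one.

**Lemma 3.** *The correlation of $\gamma_t$ is at most $1-1/(8q)$.*

*Proof.* For every $j\ge1$, both $\gamma_t(j,j)$ and $\gamma_t(0,j)$ are at least $\mu_{t-1}(j)/(2q)$. For $\varphi,\psi$ with mean zero and variance one,
$$\begin{aligned}
1&\le\sum_{j\ge1}\mu_{t-1}(j)\,(\varphi(j)-\varphi(0))^2\\
&\le2\sum_{j\ge1}\mu_{t-1}(j)\bigl[(\varphi(j)-\psi(j))^2+(\varphi(0)-\psi(j))^2\bigr]\\
&\le4q\,\mathbb E_{\gamma_t}\bigl[(\varphi(a)-\psi(a'))^2\bigr]=8q\bigl(1-\mathbb E_{\gamma_t}[\varphi(a)\psi(a')]\bigr).\qquad∎
\end{aligned}$$

**The graph.** Besides $s$ and DA there are layers $0,\dots,K$, each a copy of $U'\times\Omega^R$. A subscript indicates the layer. These nodes are joined by *links*, which are directed paths with private internal nodes.

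Let $N=|U|\,d_U^2\,q^{2R}$. To sample the ends of a link, choose $u\in U$ uniformly, choose two independent uniform constraints $c,c'$ at $u$, and follow the table.

| kind | stage | sample | ends | links in the stage | edges per link |
|---|---|---|---|---|---|
| entry | $0$ | $x\sim\mu_0^R$ | $s\to\langle c,x\rangle_0$ | $WN$ | $2$ |
| gate | $t\in[K]$ | $(x,x')\sim\gamma_t^R$ | $\langle c,x\rangle_{t-1}\to\langle c,x'\rangle_t$ | $N$ | $2$ |
| ramp | $t\in[K]$ | $(x,x')\sim\nu_t^R$ | $\langle c,x\rangle_{t-1}\to\langle c',x'\rangle_t$ | $MN$ | $D$ |
| exit | $K+1$ | $x\sim\mu_K^R$ | $\langle c,x\rangle_K\to\mathrm{DA}$ | $WN$ | $2$ |

The links of each kind and stage are divided among pairs of ends in exact proportion to the sampling probabilities. This is possible because all these probabilities are multiples of $1/N$. Sampling the ends, and then choosing uniformly among the parallel links of that kind, gives a uniformly random link.

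The graph is simple, acyclic and of polynomial size. Every attack path has $K+2$ links, and at most $D$ of its edges lie outside ramps. An edge set *hits* a link if it contains one of the link's edges.

**Lemma 4.** *If the game has value at least $1-\eta$, where $\eta\le Wm/(2qKM)$, then some set of at most $(1+\alpha)N$ edges meets every attack path with fewer than $m$ ramps.*

*Proof.* Fix an optimal labeling. The *level* of a node $(w,x)$ is the coordinate of $x$ indexed by the label of $w$. Give $s$ level $0$ and DA level $m$. Select one edge from each entry, gate or exit link whose ends have different levels. Also select one edge from each ramp that raises the level by more than one.

The entry and exit links contribute $2\cdot WN\cdot2m/q$ edges. The gates contribute at most $KN(1/q+2m/q^2)\le N$.

If $c$ and $c'$ are both satisfied, the levels at the ends of a ramp are $x_i$ and $x_i'$, where $i$ is the label of $u$. Such a ramp is not selected. So the ramps contribute at most $2\eta KMN\le WmN/q$ edges.

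The total is at most $(1+\alpha)N$. A path avoiding the selected edges must climb from level $0$ to level $m$, and it can gain a level only by using a ramp. ∎

### A.3 Proof of Theorem 3

Set
$$\Lambda=3C^2,\quad W=3C(C+\Lambda),\quad m=C\Lambda,\quad K=5CWm,\quad h=\Lambda D,\quad\kappa=\frac1{3CK\Lambda}.$$
Let $\rho\in(0,1)$ bound the correlations of all the $\nu_t$. Put $\Gamma_0=\Gamma_\rho(\kappa/2,\kappa/2)$ and $\xi=\min\{\kappa/4,\Gamma_0/2\}$. Choose an integer $M>8(C+\Lambda)/(\kappa\Gamma_0)$. Finally choose $\eta$ small enough for Lemma 4, and for Lemma 2 with each $\nu_t$.

**Yes case.** We have $\alpha\le1/C$, and a path with $m$ ramps has at least $mD=Ch$ edges. Lemma 4 gives the required set.

**No case.** Delete a set $Z$ of at most $CN$ links. Treat each remaining link as one blockable edge, with length $1$ if it is a ramp and $0$ otherwise. Let $y$ be an integral optimum in Lemma 1 for the threshold $\Lambda$. It suffices to prove
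$$|y|\ge(1-1/C)\Lambda N.\tag{3}$$
Indeed, each path contributes at most $\Lambda$ to the maximum in Lemma 1. So (3) gives at least $(1-1/C)N$ link-disjoint paths with positive contribution. Each has at most $\Lambda-1$ ramps, and hence at most $h$ edges.

We may assume $|y|\le\Lambda N$. Since $y$ is integral, the set $Z'=Z\cup\{e:y(e)>0\}$ has at most $(C+\Lambda)N$ links.

Let $F$ be the distance from $s$ after deleting $Z$ and adding $y$ to the lengths, truncated at $\Lambda$. It takes values in $\{0,\dots,\Lambda\}$, with $F(s)=0$ and $F(\mathrm{DA})=\Lambda$. For every link $e$, including the deleted ones, let $\Delta(e)$ be the value of $F$ at its head minus the value at its tail.

*Claim. In each stage, at most a $\Lambda\kappa$ fraction of the gates have $\Delta\ge2$.*

Fix a stage $t$ and $j\in\{0,\dots,\Lambda-2\}$. Let $A$ be the set of nodes in layer $t-1$ with $F\le j$. Let $A'$ be the set of nodes in layer $t$ with $F\ge j+2$. Let $\varphi,\psi$ be their indicator functions. Every ramp from $A$ to $A'$ lies in $Z'$, so such ramps form at most a $(C+\Lambda)/M<\kappa\Gamma_0/8$ fraction of the stage's ramps.

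Suppose that more than a $\kappa$ fraction of the gates go from $A$ to $A'$. Given $u$, a sampled gate does so with probability at most $\min\{\mathbb E\varphi_u,\mathbb E\psi_u\}$. This minimum is therefore at least $\kappa/2$ for more than a $\kappa/2$ fraction of $u$. By Lemma 2, the fraction of ramps from $A$ to $A'$ is then
$$\mathbb E_u\,\mathbb E_{\nu_t^R}[\varphi_u(x)\psi_u(x')]\ge(\kappa/2-\xi)(\Gamma_0-\xi)\ge\kappa\Gamma_0/8,$$
a contradiction. Summing over $j$ proves the claim.

Now choose a uniformly random non-ramp link in each stage. The head in one stage has the same distribution as the tail in the next. The expectations of $\Delta$ over the $K+2$ stages therefore sum to $\Lambda$. Moreover,
$$\Delta(e)\le\begin{cases}y(e)+\mathbf 1[e\in Z]+\Lambda\,\mathbf 1[\Delta(e)\ge2]&\text{for a gate,}\\ \Lambda\,\mathbf 1[e\in Z']&\text{for an entry or exit link,}\end{cases}$$
where $y=0$ on $Z$. Taking expectations and summing gives
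$$\Lambda\le\frac{|y|}N+C+K\Lambda^2\kappa+\frac{\Lambda(C+\Lambda)}W.$$
Each of the last three terms equals $\Lambda/(3C)$. This proves (3). ∎

### A.4 Proof of Theorem 5

Let $v\le1/2$. Use the construction with
$$m=\lceil4\ln(1/v)\rceil,\qquad W=5,\qquad M=320,\qquad q=10^{12}m^2.$$
This determines $K$, and gives $\alpha=25m/q$ and $K\alpha\ge1$. Make every edge blockable with failure rate $1/(4D)$, and set $b=\lfloor(1+\alpha)N\rfloor$.

Put $\rho=1-1/(8q)$ and $\xi=1/(4K)\le\alpha$. For $t<K$, let $\omega_t$ be the coupling of $\mu_{t-1}$ and $\mu_{t+1}$ given by a $\gamma_t$ step followed by a $\nu_{t+1}$ step. Conditional expectation does not increase variance, so Lemma 3 bounds its correlation by $\rho$. Choose $\eta$ small enough for Lemma 4, and for Lemma 2 with each $\omega_t$.

**Yes case.** Lemma 4 gives a pure strategy with success rate at most $(1-1/(4D))^{mD}\le\exp(-m/4)\le v$.

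**A Gaussian estimate.** For the No case we need
$$\Gamma_\rho(1-p,p)\ge17\alpha\qquad\text{for }p\in[1/5,1/2].\tag{4}$$
Let $z=\Phi^{-1}(1-p)\in[0,1]$ and $r=\sqrt{1-\rho^2}\ge\sqrt{1-\rho}$. Write $Y=\rho X+rX'$, where $X'$ is an independent standard Gaussian. If $X\in[z-r,z]$ and $X'\ge2$, then $Y\ge\rho z+r\ge z$.

The Gaussian density exceeds $0.24$ on $[-1,1]$, and $\Pr[X'\ge2]>0.022$. Hence $\Gamma_\rho(1-p,p)\ge r/200\ge1/(200\sqrt{8q})$. This exceeds $17\alpha$ by the choice of $q$.

**No case: the attack.** For $t\in[K]$ define a random path $P_t$. Start with a uniformly random ramp of stage $t$. Extend it backward to $s$ and forward to DA, each time using a uniformly random non-ramp link at the current node. We will show that every set $S$ of at most $b$ edges satisfies
$$\sum_{t=1}^K\Pr[P_t\cap S=\emptyset]\ge\frac1{160}.\tag{5}$$

This implies the theorem. Each $P_t$ has at most $2D$ edges, so its unblocked success rate is at least $1/2$. The distribution of $P_t$ does not depend on $S$. Choosing $t$ uniformly therefore gives $\mathrm{OPT}_{\rm cor}\ge1/(320K)=\Omega(1/\ln^2(1/v))$.

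**Two bounds for a fixed left vertex.** Fix $S$. For $u\in U$, let $\beta_j$ be the probability that a non-ramp link of stage $j$, sampled using $u$, is hit. Put
$$p_t=\sum_{j<t}\beta_j,\qquad H=\sum_{j=0}^{K+1}\beta_j,\qquad Q=5\beta_0+5\beta_{K+1}+\sum_{j=1}^K\beta_j.$$
These quantities depend on $u$. We have $H\le Q$, and the budget gives $\mathbb E_uQ\le1+\alpha$.

Condition on the vertex $u$ used to sample the ramp of $P_t$. Let $\sigma_t$ be the probability that no other link of $P_t$ is hit. Gates keep the vertex of $U'$ fixed and act independently on the coordinates. So the link of $P_t$ in any stage $j\ne t$ is distributed as a link sampled using $u$. The union bound gives
$$\sigma_t\ge1-H+\beta_t.\tag{6}$$

For the second bound, fix $t<K$. For a node in layer $t-1$, let $\varphi$ be the probability that its random backward extension is not hit. For a node in layer $t+1$, let $\psi$ be the corresponding probability for its forward extension. Neither function depends on $u$.

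Given $u$, the path $P_{t+1}$ visits these two layers at $\langle c,x\rangle$ and $\langle c',x'\rangle$, where $c,c'$ are independent and $(x,x')\sim\omega_t^R$. The probability that it is not hit outside stages $t$ and $t+1$ is thus $\mathbb E[\varphi_u(x)\psi_u(x')]$. By Lemma 2, all but a $K\xi=1/4$ fraction of $u$ satisfy, for every $t<K$,
$$\sigma_{t+1}\ge\Gamma_\rho(\mathbb E\varphi_u,\mathbb E\psi_u)-\xi-\beta_t.\tag{7}$$
The union bound also gives $\mathbb E\varphi_u\ge1-p_t$ and $\mathbb E\psi_u\ge1-H+p_t$.

**Summing over the stages.** We claim that
$$\mathbb E_u\sum_{t=1}^K\sigma_t\ge\frac1{80}.\tag{8}$$
If $\mathbb E_u\max\{0,1-Q\}\ge\alpha$, then (6) bounds the left side below by $K\alpha\ge1$.

Otherwise $\mathbb E_u\max\{0,Q-1\}\le2\alpha$, so at least half of all $u$ have $Q\le1+4\alpha$. At least a quarter of all $u$ satisfy both this and (7). It suffices to show that $\sum_t\sigma_t\ge1/20$ for each such $u$.

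If $H\le3/4$, this follows from (6). Suppose $H>3/4$. The intervals $[p_j,p_j+\beta_j]$ tile $[0,H]$. Call stage $j$ *central* if its interval meets $(1/4,1/2)$. The values $\beta_j$ of the central stages sum to at least $1/4$. Stages $0$ and $K+1$ are not central, because $\beta_0,\beta_{K+1}\le Q/5\le1/4$. A central stage $t$ falls into one of three cases.

- If $\beta_t\ge8\alpha$, then (6) gives $\sigma_t\ge\beta_t-4\alpha\ge\beta_t/2$.
- If $\beta_t<8\alpha$ and $t<K$, then $p_t\in[1/5,1/2]$. By (7), (4) and the Lipschitz property,
$$\sigma_{t+1}\ge\Gamma_\rho(1-p_t,\,p_t-4\alpha)-9\alpha\ge4\alpha\ge\beta_t/2.$$
- If $\beta_t<8\alpha$ and $t=K$, we discard the stage. Its value $\beta_t$ is less than $1/20$.

Each $\sigma_t$ is used at most twice. Hence $2\sum_t\sigma_t\ge\frac12\bigl(\frac14-\frac1{20}\bigr)=\frac1{10}$, which proves (8).

Finally, the probabilities that the ramp of $P_t$ is hit sum over $t$ to at most $b/(MN)\le1/160$. Subtracting this from (8) gives (5). ∎
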